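# On the equivalence of Levitin–Polyak well-posedness in the set and scalar sense

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gupta and Srivastava proved that Levitin–Polyak (in short LP) well-posedness of a set optimization problem in the set sense and in the scalar sense are equivalent when the minimal solution set is compact and the minimal values are cone-closed, cone-proper and all equivalent to one another. For cone-closed minimal values, we replace the remaining assumptions by a necessary and sufficient condition. We then determine when the equivalence of the minimal values can simply be deleted, for cone lower semicontinuous problems with a pointed ordering cone and a nonempty compact minimal solution set. In an image space of dimension at least two, it can be deleted for all convex problems with compact convex values on a given compact convex feasible set exactly when that set is a polytope. For single-valued objectives we classify the ordering cones for which it can be deleted, both with and without convexity. For the Pareto cone, the thresholds are two objectives in general and three objectives under convexity.

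**Keywords** Set optimization · Levitin–Polyak well-posedness · Scalarization · Polytope · Faces of a cone

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C48

## 1 Introduction

In set optimization the values of the objective map are sets, which are compared by a relation induced by an ordering cone (see [10]). As in vector optimization, a problem usually has many incomparable minimal values, and it is often studied through a family of scalar problems. One therefore wants to know which properties pass from the problem to this family.

Well-posedness, introduced by Tykhonov [21], requires minimizing sequences to approach the solutions. Levitin and Polyak [15] also admitted sequences which are only asymptotically feasible. For vector problems, Lalitha and Chatterjee [14] gave sufficient conditions for LP well-posedness, and in [3] they related a vectorial and a scalar form of it using weak efficiency. Well-posedness in set optimization goes back to Zhang et al. [24], and LP versions were studied in [11,22].

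Gupta and Srivastava [8] defined LP well-posedness in the set sense and in the scalar sense for cones with possibly empty interior. Their Theorem 3.1 assumes that the minimal solution set is compact and that the minimal values are cone-closed and cone-proper. It states that the scalar notion implies the set notion, and that the converse holds if all minimal values are equivalent. Their Example 3.2 shows that this last assumption cannot be omitted in general. It is, however, very restrictive: for a vector problem with a pointed cone it allows only one efficient value. Later work treats other notions of LP well-posedness [1,4], scalarization for unified preference relations [12], parametric problems [17] and gap functions for weak solutions [9]. To our knowledge, it has not been determined when the converse holds for problems with several minimal values.

The present paper addresses this question. In Sect. 3 we give an exact criterion, for cone-closed minimal values, which contains [8, Theorem 3.1]. The criterion is elementary, and the main work lies in deciding when it holds automatically. For this we consider a pointed cone $L$ in a normed space $Y$, and $L$-lower semicontinuous problems whose minimal solution set is nonempty and compact.

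In Sect. 4 we fix a compact convex feasible set and assume $\dim Y\ge 2$. The two notions coincide for all convex objective maps with compact convex values if and only if the feasible set is a polytope. In Sect. 5 we fix the cone and consider single-valued objectives. The two notions coincide

- for all such problems if and only if $\dim L\le1$ or $\dim Y\le2$;
- for all convex ones if and only if $\dim L\le 1$, or $\dim Y\le3$ and $L$ is polyhedral;
- for all convex ones with a relatively compact set of minimal values, $Y$ being a Banach space, if and only if every face of $L$ has dimension at most one or codimension at most one.

None of the results requires $L$ to have interior points.

## 2 Preliminaries

Let $X$ and $Y$ be real normed spaces, $L\subseteq Y$ a closed convex cone and $L^+$ its dual cone. The cone $L$ is pointed if $L\cap(-L)=\{0\}$. We write $B(x,r)$ for an open ball, $\bar B$ for the closed unit ball of $Y$ and $\operatorname{co}$ for the convex hull. A polytope is the convex hull of a finite set.

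A face of $L$ is a convex cone $G\subseteq L$ such that $k,k'\in L$ and $k+k'\in G$ imply $k,k'\in G$. Thus $L$ is a face of itself, and every face satisfies $L\cap\operatorname{span}G=G$. The dimension and the codimension of a cone are those of its linear span, in the algebraic sense. A pointed closed convex cone $L'\neq\{0\}$ in a finite-dimensional space admits a linear functional $\gamma$ which is strictly positive, that is, positive on $L'\setminus\{0\}$. The base $\{y\in L':\gamma(y)=1\}$ is then compact.

For nonempty sets $N,N'\subseteq Y$, we write $N\preccurlyeq^u_L N'$ if $N\subseteq N'-L$, and $N\sim^u N'$ if also $N'\preccurlyeq^u_L N$. Let $F:X\rightrightarrows Y$ have nonempty values and let $\emptyset\ne A\subseteq X$. Consider the problem

$$(P_{L,A})\qquad \min\nolimits_L F(x)\quad\text{subject to } x\in A.$$

A point $v\in A$ is a minimal solution if $x\in A$ and $F(x)\preccurlyeq^u_L F(v)$ imply $F(x)\sim^uF(v)$. The set of minimal solutions is denoted by $M$. **Throughout, $M\neq\emptyset$ and $F(v)-L$ is closed for every $v\in M$.** The closedness is automatic for compact values.

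The scalarization of [23] used in [8] is

$$\mathcal D_N(N')=\sup_{y\in N'}\big(d(y,N)-d(y,Y\setminus N)\big),$$

where $d(y,\emptyset)=+\infty$. For $v\in M$, let $S(v)$ be the set of minimizers of $\mathcal D_{F(v)-L}\circ F$ on $A$.

**Definition 2.1** [8] The problem $(P_{L,A})$ is LP well-posed

(i) *in the set sense* if, whenever $\epsilon_n\to0^+$, $v_n\in M$, $x_n\in A+B(0,\epsilon_n)$ and $F(x_n)\preccurlyeq^u_L F(v_n)+\epsilon_n\bar B$, we have $d(x_n,M)\to0$ along a subsequence;

(ii) *in the scalar sense* if, whenever $\epsilon_n\to0^+$, $v_n\in M$, $x_n\in A+B(0,\epsilon_n)$ and $\mathcal D_{F(v_n)-L}(F(x_n))\le\epsilon_n$, a subsequence of $(x_n,v_n)$ converges to some $(x,v)$ with $v\in M$ and $x\in S(v)$.

The requirement $v\in M$ is implicit in [8], where the scalar problem is defined only for such $v$.

**Definition 2.2** The map $F$ is

(i) *$L$-lower semicontinuous* ($L$-l.s.c.) at $x$ if $d(y,F(x_n)-L)\to0$ for every $y\in F(x)$ and every sequence $x_n\to x$ in $X$, and $L$-l.s.c. on a set if this holds at each of its points;

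(ii) *$L$-convex* on a convex set $C$ if, for all $x,x'\in C$ and $t\in[0,1]$, the set $F(x)-L$ is convex and $F(tx+(1-t)x')\subseteq tF(x)+(1-t)F(x')-L$.

Every lower semicontinuous map is $L$-l.s.c. We shall work with the excess

$$e(x,v)=\sup_{y\in F(x)}d(y,F(v)-L).$$

Every point of $F(x)-L$ has distance at most $e(x,v)$ from $F(v)-L$. Hence

$$d(y,F(v)-L)\le d(y,F(x)-L)+e(x,v)\qquad(y\in Y,\ x,v\in X).\tag{1}$$

If $F$ is $L$-convex on $C$ and $v\in C$, then $e(\cdot,v)$ is convex on $C$. Indeed, $d(\cdot,F(v)-L)$ is convex and does not increase when an element of $L$ is subtracted from its argument.

We call a sequence $(x_n,v_n)$ in $X\times M$ a *minimizing pair* if $d(x_n,A)\to0$ and $e(x_n,v_n)\to0$. Parts (i) and (ii) of the next lemma are essentially in [7,8]. We include the proof because we do not assume $F(v)-L\ne Y$.

**Lemma 2.1** *(i) Up to finitely many terms, the sequences $(x_n,v_n)$ tested in either part of Definition 2.1 are exactly the minimizing pairs.*

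*(ii) For $v\in M$,*
$$S(v)=\{x\in A:F(x)\preccurlyeq^u_LF(v)\}=\{x\in M:F(x)\sim^uF(v)\}.$$

*(iii) If $(x_n,v_n)$ is a minimizing pair, $x_n\to x$ and $F$ is $L$-l.s.c. at $x$, then $d(y,F(v_n)-L)\to0$ for every $y\in F(x)$.*

**Proof** (i) For $\epsilon\ge0$, the inequalities $\mathcal D_{F(v)-L}(F(x))\le\epsilon$ and $e(x,v)\le\epsilon$ are equivalent. The relation $F(x)\preccurlyeq^u_LF(v)+\epsilon\bar B$ implies $e(x,v)\le\epsilon$ and follows from $e(x,v)<\epsilon$. So the tested sequences are minimizing pairs. For the converse take $\epsilon_n=d(x_n,A)+e(x_n,v_n)+1/n$.

(ii) The second equality follows from the minimality of $v$. Put $N=F(v)-L$. If $N=Y$, the first two sets both equal $A$, so let $N\ne Y$. As $N$ is closed, a point $x\in A$ satisfies $\mathcal D_N(F(x))\le0$ if and only if $F(x)\subseteq N$, and in that case $F(x)-L=N$. If $\mathcal D_N(F(x))<-r<0$, then $F(x)+r\bar B\subseteq N$. This gives $N+r\bar B\subseteq N$ and hence $N=Y$, which is excluded. Thus the minimum value is $0$, attained at $v$, and the first equality follows.

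(iii) By (1), $d(y,F(v_n)-L)\le d(y,F(x_n)-L)+e(x_n,v_n)\to0$. □

## 3 LP well-posedness of $(P_{L,A})$ in the set and scalar sense

In this section we identify the exact difference between the two notions. Consider the following condition.

**(S)** If a minimizing pair converges to $(x,v)\in M\times M$, then $F(x)\sim^uF(v)$.

**Theorem 3.1** *The problem $(P_{L,A})$ is LP well-posed in the scalar sense if and only if it is LP well-posed in the set sense, $M$ is compact and (S) holds.*

**Proof** Suppose that the problem is LP well-posed in the scalar sense. By Lemma 2.1, every minimizing pair has a subsequence converging to some $(x,v)\in M\times M$ with $F(x)\sim^uF(v)$. This gives well-posedness in the set sense and, by uniqueness of limits, (S). For any sequence $(v_n)$ in $M$, the sequence $(v_n,v_n)$ is a minimizing pair. Hence $M$ is compact.

Conversely, let $(x_n,v_n)$ be a minimizing pair. Along a subsequence, $d(x_n,M)\to0$. Since $M$ is compact, a further subsequence converges to some $(x,v)\in M\times M$. By (S) and Lemma 2.1(ii), $x\in S(v)$. □

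**Corollary 3.1** *Let $M$ be compact. The two notions of LP well-posedness coincide in each of the following cases:*

*(i) $F(u)\sim^uF(v)$ for all $u,v\in M$;*

*(ii) $F$ is $L$-l.s.c. on $M$ and the set $\{(v,y):v\in M,\ y\in F(v)-L\}$ is closed;*

*(iii) $X$ is a Banach space and, on an open convex set $C\supseteq M$, the map $F$ is $L$-convex, $L$-l.s.c. and has bounded values.*

**Proof** It suffices to verify (S), which is trivial in case (i). Let a minimizing pair $(x_n,v_n)$ converge to $(x,v)\in M\times M$ and let $y\in F(x)$. In the other two cases, $d(y,F(v_n)-L)\to0$ by Lemma 2.1(iii). We show that $y\in F(v)-L$, which gives $F(x)\sim^uF(v)$ by minimality.

In case (ii) this follows from the closedness assumption. In case (iii), the function $e(\cdot,v)$ is finite and convex on $C$, and it is lower semicontinuous by (1). Such a function on an open convex subset of a Banach space is continuous [18, Proposition 3.3]. Hence $e(v_n,v)\to0$, and (1) yields $d(y,F(v)-L)=0$. □

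**Remark 3.1** Theorem 3.1 and Corollary 3.1(i) contain [8, Theorem 3.1]. The properness assumed there is not needed, and compactness of $M$ is a consequence of well-posedness in the scalar sense. The closedness in Corollary 3.1(ii) holds, in particular, if $F$ is Hausdorff upper semicontinuous on $M$.

**Remark 3.2** If $M=A$, the problem is LP well-posed in the set sense, because $d(x_n,A)\to0$ for every minimizing pair. To separate the two notions it is therefore enough to construct a problem with $M=A$ for which (S) fails.

## 4 LP well-posedness and the feasible set

Corollary 3.1(iii) needs convexity on a neighbourhood of $M$. We now assume convexity only on $A$ and characterize the compact convex feasible sets for which this suffices.

We use two classical results. A finite convex function on a polytope is upper semicontinuous relative to it (Gale, Klee and Rockafellar [6]; see also [19, Theorem 10.2]). If $K$ and $\overline{\operatorname{co}}\,K$ are compact, then every extreme point of $\overline{\operatorname{co}}\,K$ belongs to $K$ (Milman's theorem [20, Theorem 3.25]).

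**Theorem 4.1** *Let $L$ be pointed, $\dim Y\ge2$, and let $A$ be compact and convex. Let $\mathcal F$ be the class of maps $F:X\rightrightarrows Y$ with nonempty compact convex values which are $L$-convex and $L$-l.s.c. on $A$ and for which $M$ is nonempty and compact. The following are equivalent:*

*(i) $A$ is a polytope;*

*(ii) for every $F\in\mathcal F$, the problem $(P_{L,A})$ is LP well-posed in the scalar sense;*

*(iii) for every $F\in\mathcal F$, the two notions of LP well-posedness coincide.*

**Proof** (i)⇒(ii). Let $(x_n,v_n)$ be a minimizing pair. Along a subsequence, $x_n\to x\in A$ and $v_n\to v\in M$. The function $e(\cdot,v)$ is finite, nonnegative and convex on the polytope $A$, and it vanishes at $v$. Hence $e(v_n,v)\to0$. For $y\in F(x)$, (1) and Lemma 2.1(iii) give

$$d(y,F(v)-L)\le d(y,F(v_n)-L)+e(v_n,v)\to0 .$$

Thus $F(x)\preccurlyeq^u_LF(v)$, that is, $x\in S(v)$.

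(ii)⇒(iii). This follows from Theorem 3.1.

(iii)⇒(i). Suppose that $A$ is not a polytope. We first construct a sequence of convex functions and then encode it in planar convex sets.

*Step 1.* By the Krein–Milman theorem, $A$ has infinitely many extreme points. Choose extreme points $a_n\to v$ with $a_n\ne v$, and put $B_n=B(a_n,\|a_n-v\|/2)$. These balls shrink to $v$ and do not contain it, so each point of $A$ lies in only finitely many of them. Fix $x\in A\setminus\{v\}$. After discarding finitely many terms, $x$ lies in no $B_n$.

By Milman's theorem, $a_n\notin A_n:=\overline{\operatorname{co}}(A\setminus B_n)$. Hence

$$c_n(u)=\frac{d(u,A_n)}{\max_{u'\in A}d(u',A_n)}$$

defines a continuous convex function $c_n:A\to[0,1]$ which vanishes outside $B_n$. Choose $v_n\in A$ with $c_n(v_n)=1$. Then $v_n\in B_n$, so $v_n\to v$.

Let $(q_k)_{k\ge1}$ be a sequence in $A$ every tail of which is dense in $A$. Define

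$$f_k(u)=\frac12\left(\frac{\|u-q_k\|}{\operatorname{diam}A}+\sup_{n\ge k}c_n(u)\right)\quad(u\in A),\qquad f_k(u)=1\quad(u\notin A).$$

Each $f_k:X\to[0,1]$ is lower semicontinuous on $X$ and convex on $A$. Moreover,

$$f_k(x)\le\tfrac12\le f_k(v_n)\qquad(k\le n),\tag{2}$$

and

$$u,u'\in A,\quad f_k(u')\le f_k(u)\ \text{ for all }k\quad\Longrightarrow\quad u'=u.\tag{3}$$

To see (3), note that for large $k$ the supremum in the definition of $f_k$ vanishes at both $u$ and $u'$. So $\|u'-q_k\|\le\|u-q_k\|$ for large $k$, and we may let $q_k\to u$ along a subsequence.

*Step 2.* Since $L$ is closed and pointed, $L^+$ separates the points of $Y$. It therefore contains linearly independent functionals $\lambda_1,\lambda_2$. Choose $b_1,b_2\in Y$ biorthogonal to them. With $\theta_k=2^{-k}$, put

$$p_k=\cos\theta_k\,b_1+\sin\theta_k\,b_2,\qquad \mu_k=\cos\theta_k\,\lambda_1+\sin\theta_k\,\lambda_2\in L^+,\qquad \delta_k=\frac1{\cos(\theta_k/2)}-1 .$$

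Then $\delta_k$ decreases to $0$. Define the compact convex sets

$$F(u)=\overline{\operatorname{co}}\big(\{0\}\cup\{(1+\delta_kf_k(u))p_k:k\ge1\}\big),\qquad u\in X.$$

For $u,u'\in A$ and $t\in[0,1]$, the compact convex set $tF(u)+(1-t)F(u')$ contains the segment from $0$ to $\big(1+\delta_k(tf_k(u)+(1-t)f_k(u'))\big)p_k$ for every $k$. By convexity of the $f_k$, it contains $F(tu+(1-t)u')$. So $F$ is $L$-convex on $A$.

Let $\kappa=\|b_1\|+\|b_2\|$. The set $F(u')$ is convex and contains the segments from $0$ to $(1+\delta_kf_k(u'))p_k$. Therefore

$$\sup_{y\in F(u)}d(y,F(u'))\le\kappa\sup_k\delta_k\max\{f_k(u)-f_k(u'),0\}\qquad(u,u'\in X).\tag{4}$$

The right side tends to $0$ as $u'\to u$, because $\delta_k\to0$ and the $f_k$ are lower semicontinuous with values in $[0,1]$. Thus $F$ is lower semicontinuous on $X$.

For $j\ne k$ we have $|\theta_j-\theta_k|\ge\theta_j/2$, and so $0<(1+\delta_j)\mu_k(p_j)\le1$. Since $\mu_k(p_k)=1$, it follows that

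$$\max_{y\in F(u)}\mu_k(y)=1+\delta_kf_k(u).$$

Consequently, if $u,u'\in A$ and $F(u')\preccurlyeq^u_LF(u)$, then $f_k(u')\le f_k(u)$ for all $k$, and $u'=u$ by (3). Hence $M=A$, $F\in\mathcal F$ and $F(x)\nsim^uF(v)$.

Finally, (2) and (4) give $e(x,v_n)\le\kappa\delta_{n+1}\to0$. So $(x,v_n)$ is a minimizing pair converging to $(x,v)$, and (S) fails. By Remark 3.2, (iii) fails. □

**Remark 4.1** Ernst [5] proved a converse of the Gale–Klee–Rockafellar theorem, which provides discontinuous closed convex functions at the nonpolyhedral points of closed convex sets in $\mathbb R^n$. Step 1 is in the same spirit. Discontinuity alone, however, does not separate the two notions, as Example 5.1(ii) below shows.

## 5 LP well-posedness and the ordering cone

In this section $L$ is pointed and $F(x)=\{f(x)\}$ for a map $f:X\to Y$. Then $F(x)\sim^uF(v)$ means $f(x)=f(v)$, and

$$e(x,v)=d(f(v)-f(x),L).$$

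Lower semicontinuity at $x$ in the sense of Definition 2.2 means that $d(f(x_n)-f(x),L)\to0$ whenever $x_n\to x$. For $L=\mathbb R^m_+$, this is lower semicontinuity of each component.

We call such a problem *admissible* if $f$ is $L$-l.s.c. on $A$ and $M$ is nonempty and compact. We call it *convex* if $A$ is convex and $f$ is $L$-convex on $A$. In the theorems below, $Y$ and $L$ are fixed while $X$, $A$ and $f$ vary.

Put $U=f(A)+L$. This set is convex if the problem is convex. Since $L$ is pointed,

$$y\in f(M),\quad y'\in U\quad\Longrightarrow\quad y-y'\notin L\setminus\{0\}.\tag{5}$$

**Lemma 5.1** *If the two notions differ for an admissible problem, then there are $z,z',y_n\in f(M)$ such that*

$$z-z'\notin L\cup(-L),\qquad d(y_n-z,L)\to0,\qquad d(y_n-z',L)\to0.\tag{6}$$

*In particular, $\dim L\ge2$.*

**Proof** By Theorem 3.1, some minimizing pair $(x_n,v_n)$ converges to $(x,v)\in M\times M$ with $f(x)\ne f(v)$. Put $z=f(x)$, $z'=f(v)$ and $y_n=f(v_n)$. The three assertions in (6) follow from (5), Lemma 2.1(iii) and lower semicontinuity at $v$, respectively. The two limits show that $z-z'$ lies in the closure of $\operatorname{span}L$. If $\dim L\le1$, this closure is $L\cup(-L)$, a contradiction. □

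We first consider problems without convexity.

**Theorem 5.1** *The two notions of LP well-posedness coincide for all admissible problems if and only if $\dim L\le1$ or $\dim Y\le2$.*

**Proof** *Sufficiency.* By Lemma 5.1, only the case $\dim L=\dim Y=2$ remains. In suitable coordinates, $L=\mathbb R^2_+$. Suppose that (6) holds. By symmetry we may assume $z_1>z'_1$ and $z_2<z'_2$. We have

$$\liminf y_{n,1}\ge z_1,\qquad\liminf y_{n,2}\ge z'_2.$$

Fix $N$ with $y_{N,1}>z_1'$ and $y_{N,2}>z_2$. Comparing $y_N$ with $z$ and $z'$ in (5), we get $y_{N,1}<z_1$ and $y_{N,2}<z_2'$. For large $n$, both coordinates of $y_n-y_N$ are then positive, contrary to (5).

*Necessity.* Let $\dim L\ge2$ and $\dim Y\ge3$. Choose a three-dimensional subspace $Y'$ such that $L'=L\cap Y'$ has dimension at least two. Let $g_1,g_2$ be distinct extreme points of a compact base of $L'$. Then $g_1-g_2\notin L\cup(-L)$. We claim that there is $w\in Y'$ with

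$$w\notin L\cup(-L),\qquad g_i+tw\notin L\quad(t>0,\ i=1,2).$$

If $\dim L'=2$, take any $w\in Y'\setminus\operatorname{span}L'$. If $\dim L'=3$, choose nonzero functionals $\mu_i$ on $Y'$, nonnegative on $L'$, with $\mu_i(g_i)=0$. Take $k$ interior to $L'$ in $Y'$ and $0\ne q\in\ker\mu_1\cap\ker\mu_2$. As $-L'$ contains no line, some $w\in-k+\mathbb Rq$ lies outside $-L'$. Since $\mu_i(w)<0$, the claim follows.

Choose $\delta>0$ such that $g_i+tw\notin-L$ for $0\le t\le\delta$ and $i=1,2$. Let $X=\mathbb R$, $A=\{-1\}\cup[0,\delta]$ and

$$f(t)=\begin{cases}-g_1+t(g_2-g_1),& t\le0,\\ tw,& t>0.\end{cases}$$

The map $f$ is $L$-l.s.c., since its only jump is $g_1\in L$. Its values on $A$ are pairwise incomparable, so $M=A$. As $f(\delta/n)-f(-1)\to g_2\in L$, the pair $(-1,\delta/n)$ is minimizing. It converges to $(-1,0)$, and $f(-1)\ne f(0)$. Thus (S) fails, and Remark 3.2 applies. □

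For convex problems we need two more lemmas. The first is used for sufficiency and the second for necessity.

**Lemma 5.2** *Let $U$ be convex, let $\bar z,y_n\in U$, and let $\lambda$ be a linear functional, possibly zero, with $\lambda(y_n)\to\lambda(\bar z)$. Along a subsequence, there are $z_n\in U$ with $z_n\to\bar z$ and $\lambda(z_n)=\lambda(y_n)$.*

**Proof** If $\lambda(y_n)=\lambda(\bar z)$ infinitely often, take $z_n=\bar z$. Otherwise we may assume that all $\lambda(y_n-\bar z)$ are nonzero and have the same sign. Then $t_n=\lambda(y_n-\bar z)/\lambda(y_1-\bar z)\to0^+$, and $z_n=\bar z+t_n(y_1-\bar z)$ has the required properties for large $n$. □

**Lemma 5.3** *Let $Y'\subseteq Y$ be a finite-dimensional subspace, $L'=L\cap Y'$, $g\in L'$, $p\in Y'\setminus\{0\}$ and $T_k>0$ for $k\ge1$. Let $\alpha,\beta,\gamma$ be linear functionals on $Y'$, with $\alpha,\beta$ linearly independent, such that*

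*(a) $\gamma$ is strictly positive on $L'$, $\beta\ge0$ on $L'$, and $\alpha\ge0$ on $L'\cap\ker\beta$;*

*(b) $\gamma(g)=1$ and $\alpha(g)=\beta(g)=0$;*

*(c) $\beta(p)=\gamma(p)=0$, $\alpha(p)\ge0$ and $d(T_kg-p,L)\to0$.*

*Then there is a convex admissible problem, with $\dim X\le3$ and $M=A$, which is LP well-posed in the set sense but not in the scalar sense. If $(T_k)$ is bounded, then $f(A)$ is relatively compact.*

**Proof** Let $C=\{y\in L':\gamma(y)=1\}$. For an integer $n\ge1$, (a) shows that $\beta>0$ on the compact set $\{y\in C:1+n\alpha(y)\le0\}$. Hence there is $\sigma_n\ge n^2$ such that

$$\lambda_n=\gamma+n\alpha+\sigma_n\beta$$

is strictly positive on $L'$. Put $\sigma_0=0$ and $\lambda_0=\gamma$. Then $\lambda_n(g)=1$ for all $n\ge0$.

By (b), the functionals $\alpha,\beta,\gamma$ are linearly independent. Choose $a,b\in\ker\gamma$ with $\alpha(a)=\beta(b)=1$ and $\alpha(b)=\beta(a)=0$. On $X=\operatorname{span}\{a,b,p\}\subseteq\ker\gamma$ define

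$$h(u)=\sup_{n\ge0}\big(-\lambda_n(u)\big)=\sup_{n\ge0}\big(-n\alpha(u)-\sigma_n\beta(u)\big)\in[0,+\infty].$$

This function is convex and lower semicontinuous. If $\beta(u)>0$, the supremum is finite and attained, since $\sigma_n\ge n^2$. On the segment $[0,p]$ it equals $0$ and is attained at $n=0$.

For $k\ge 1$, the function $\tau\mapsto h(-a/k+\tau b)$ is finite and convex, hence continuous, on $(0,\infty)$. It vanishes at $\tau=1/k$ and tends to $+\infty$ as $\tau\to0^+$. So there is $\tau_k\in(0,1/k)$ such that $v_k=-a/k+\tau_kb$ satisfies $h(v_k)=T_k$. Clearly $v_k\to0$. The set

$$A=\operatorname{co}\big(\{0,p\}\cup\{v_k:k\ge1\}\big)$$

is compact, being the convex hull of a compact set in finite dimensions. Every $u\in A$ either has $\beta(u)>0$ or lies in $[0,p]$. Hence the supremum defining $h$ is finite and attained at every point of $A$. Define

$$f(u)=\begin{cases}u+h(u)\,g,&u\in A,\\ u+g/d(u,A),&u\notin A.\end{cases}$$

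The coefficient of $g$ is lower semicontinuous on $X$ and convex on $A$. So $f$ is $L$-l.s.c., and it is $L$-convex on $A$. By convexity, $0\le h\le\sup_kT_k$ on $A$, which proves the last assertion of the lemma.

Let $u\in A$ and choose $n$ with $h(u)=-\lambda_n(u)$. Then

$$\lambda_n(f(u))=0\le\lambda_n(f(u'))\qquad(u'\in A).$$

If $f(u)-f(u')\in L$, this vector lies in $L'$, and strict positivity of $\lambda_n$ gives $f(u')=f(u)$. Therefore $M=A$.

Finally, $f(v_k)-f(p)=v_k+T_kg-p$. By (c), $(p,v_k)$ is a minimizing pair. It converges to $(p,0)$, while $f(p)=p\ne0=f(0)$. Thus (S) fails, and Remark 3.2 applies. □

**Theorem 5.2** *Let $Y$ be a Banach space. The two notions of LP well-posedness coincide for all convex admissible problems with $f(M)$ relatively compact if and only if every face of $L$ has dimension at most one or codimension at most one in $Y$.*

**Proof** *Sufficiency.* Suppose that the notions differ for such a problem, and take $z,z',y_n$ as in (6). Passing to a subsequence, let $y_n\to y$. Then $g_1=y-z$ and $g_2=y-z'$ belong to $L$. They are linearly independent, since $g_2-g_1\notin L\cup(-L)$. Put

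$$\bar z=\tfrac12(z+z')\in U,\qquad g=y-\bar z=\tfrac12(g_1+g_2)\ne0,$$

$$W=\{w\in Y:\ g\pm tw\in L\text{ for some }t>0\}.$$

Then $W$ is a linear subspace containing $g_1$ and $g_2$. If $k,k'\in L$ and $k+k'\in W$, then $g-tk=g-t(k+k')+tk'\in L$ for small $t>0$, so $k\in W$. Thus $W\cap L$ is a face of $L$. It spans $W$, because $tw=(g+tw)-g$. Its dimension is at least two, so $W$ has codimension at most one.

Write $Y=W\oplus\mathbb Rb$, with $b=0$ if $W=Y$, and let

$$Q=\{w\in\bar B:\ g\pm w\in L\}\subseteq W.$$

The set $Q+[-1,1]b$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains $r\bar B$ for some $r>0$. It follows that $W\cap r\bar B\subseteq Q$. It also follows that $W=\ker\lambda$ for a continuous linear functional $\lambda$: take $\lambda=0$ if $W=Y$, and otherwise the coordinate along $b$, which is bounded on $r\bar B$.

Now $\lambda(y_n)\to\lambda(y)=\lambda(\bar z)$. Along a subsequence, Lemma 5.2 gives $z_n\in U$ with $y_n-z_n\in W$ and $y_n-z_n\to g$. For large $n$, the vector $y_n-z_n$ is nonzero and lies in $g+Q\subseteq L$. This contradicts (5).

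*Necessity.* Let $G$ be a face whose dimension and codimension are both at least two. Choose linearly independent $g_1,g_2\in G$ and put $W=\operatorname{span}\{g_1,g_2\}$. Let $Y'$ be spanned by $W$ and two vectors which are linearly independent modulo $\operatorname{span}G$. Then $Y'\cap\operatorname{span}G=W$. Let $L'=L\cap Y'$, let $\pi:Y'\to Y'/W$ be the quotient map, and put $K=\pi(L')$.

If $k,k'\in L'$ and $\pi(k)=-\pi(k')$, then $k+k'\in L\cap W\subseteq G$, so $k\in G\cap Y'\subseteq W$. Hence $K\cap(-K)=\{0\}$. The planar convex cone $K$ therefore lies in a closed half-plane and meets its boundary line in at most a ray. Lifting to $Y'$, we obtain linearly independent functionals $\alpha,\beta$ which vanish on $W$, with $\beta\ge0$ on $L'$ and $\alpha\ge0$ on $L'\cap\ker\beta$.

Let $\gamma$ be strictly positive on $L'$, and rescale $g_1,g_2$ so that $\gamma(g_1)=\gamma(g_2)=1$. Lemma 5.3 applies with $g=g_1$, $p=g_1-g_2$ and $T_k=1$. □

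Without the compactness assumption on the minimal values, the class of cones is smaller.

**Theorem 5.3** *The two notions of LP well-posedness coincide for all convex admissible problems if and only if either $\dim L\le1$, or $\dim Y\le3$ and $L$ is polyhedral.*

**Proof** *Sufficiency.* By Lemma 5.1 we may assume that $\dim Y\le3$ and $L=\{y:\mu_i(y)\ge0,\ i\in I\}$, with finitely many linear functionals $\mu_i$. Suppose that (6) holds, and put $\bar z=\frac12(z+z')\in U$. Along a subsequence, the limits

$$c_i=\lim_n\mu_i(y_n-\bar z)\in\big[\tfrac12|\mu_i(z-z')|,+\infty\big]$$

exist, the lower bound being a consequence of (6). Let $J=\{i:c_i=0\}$ and $W=\bigcap_{i\in J}\ker\mu_i$, with $W=Y$ if $J=\emptyset$. Then $z-z'\in W$ and $d(y_n-\bar z,W)\to0$. Also $J\ne I$, because $z-z'\notin L$. We have

$$w_n\in W,\quad y_n-\bar z-w_n\to0\quad\Longrightarrow\quad w_n\in L\setminus\{0\}\ \text{ for large }n.\tag{7}$$

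Indeed, $\mu_i(w_n)=0$ for $i\in J$, and $\mu_i(w_n)\to c_i>0$ for $i\notin J$.

Since $d(y_n-\bar z,W)\to0$, (7) shows that $W$ contains a nonzero element of $L$. It also contains $z-z'\notin L\cup(-L)$, so $\dim W\ge2$. As $\dim Y\le3$, we have $W=\ker\lambda$ for a linear functional $\lambda$, possibly zero, and $\lambda(y_n)\to\lambda(\bar z)$. Take $z_n$ from Lemma 5.2. Then (7), applied to $w_n=y_n-z_n$, contradicts (5).

*Necessity.* Suppose that $\dim L\ge2$, and that $\dim Y\ge4$ or $L$ is not polyhedral.

*Step 1: reduction to a nonpolyhedral three-dimensional section.* If $\dim Y\le3$, then $L$ is not polyhedral, so $\dim L=3$, and we take $Y'=Y$.

If $\dim Y\ge4$, choose a four-dimensional subspace $Y_4$ such that $L_4=L\cap Y_4$ has dimension at least two. Among the faces of $L_4$ of dimension at least two, let $G$ have the least dimension. If $\dim G=2$, the necessity argument of Theorem 5.2, carried out in $Y_4$, provides the data of Lemma 5.3, and we are done.

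Otherwise, let $Y'$ be a three-dimensional subspace of $\operatorname{span}G$ which meets the relative interior of $G$. The cone $L\cap Y'=G\cap Y'$ has dimension three. If it were polyhedral, it would have a two-dimensional facet. This facet would be a convex subset of the relative boundary of $G$, and so would lie in a proper face of $G$ [19, Theorem 11.6]. That contradicts the choice of $G$.

We may therefore assume that $\dim Y'=3$ and that $L'=L\cap Y'$ is not polyhedral.

*Step 2: a tangent ray which misses the base.* Let $\gamma$ be strictly positive on $L'$. The planar compact convex set $C=\{y\in L':\gamma(y)=1\}$ has infinitely many extreme points. Choose distinct extreme points $g_k\to g$, with $g_k\ne g$, such that

$$T_k(g_k-g)\to w,\qquad\text{where }T_k=1/\|g_k-g\|.$$

Then $\|w\|=1$ and $\gamma(w)=0$. We claim that the ray $R=\{g+tw:t>0\}$ misses $C$.

Suppose that $q=g+tw\in C$ for some $t>0$. The line $g+\mathbb Rw$ contains at most two extreme points of $C$. Passing to a subsequence, all $g_k$ lie strictly on one side of it in the plane $\{\gamma=1\}$. Write

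$$g_k-g=r_k(q-g)+s_k(g_1-g).$$

Then $s_k>0$, both $r_k$ and $s_k$ tend to $0$, and $T_kr_k\to1/t>0$. For large $k$, the point $g_k$ is thus interior to the triangle with vertices $g,q,g_1\in C$. This is impossible for an extreme point, and the claim follows.

*Step 3: application of Lemma 5.3.* Separating $R$ from $C$ in the plane $\{\gamma=1\}$, we obtain a nonzero linear functional $\beta$ on $Y'$ with $\beta\ge0$ on $C$ and $\beta\le0$ on $R$. Then $\beta(g)=0$ and $\beta(w)\le0$. On the other hand, $\beta(w)=\lim T_k\beta(g_k)\ge0$. Hence $\ker\beta=\operatorname{span}\{g,w\}$.

Choose $\alpha$ with $\alpha(g)=0$ and $\alpha(w)=-1$. Then $\alpha$ and $\beta$ are linearly independent. By Step 2, $C\cap\ker\beta\subseteq\{g+tw:t\le0\}$, so $\alpha\ge0$ on $L'\cap\ker\beta$. The vector $p=-w$ satisfies $\alpha(p)=1$, $\beta(p)=\gamma(p)=0$ and

$$d(T_kg-p,L)\le\|T_kg+w-T_kg_k\|\to0.$$

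Lemma 5.3 now gives the required problem. □

**Remark 5.1** Step 2 is a planar instance of the characterizations of polyhedrality by closedness properties due to Mirkil [16] and Klee [13]. The construction in Lemma 5.3 builds on two familiar examples: the compact convex set in $\mathbb R^3$ with a nonclosed efficient set in [2], and the discontinuous convex function $u_1^2/u_2$ in [19, Sect. 10].

The proper faces of the Lorentz cone are $\{0\}$ and rays, while $\mathbb R^m_+$ has a face of dimension two and codimension at least two when $m\ge4$. Theorems 5.1–5.3 therefore give the following corollary.

**Corollary 5.1** *Let $Y=\mathbb R^m$.*

*(i) For $L=\mathbb R^m_+$, the two notions coincide for all admissible problems if and only if $m\le2$. They coincide for all convex admissible problems if and only if $m\le3$, and this threshold is unchanged if $f(M)$ is required to be bounded.*

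*(ii) For the Lorentz cone with $m\ge3$, the two notions coincide for all convex admissible problems with $f(M)$ bounded, but not for all convex admissible problems.*

The next example illustrates the change between three and four objectives.

**Example 5.1** Let $X=\mathbb R^3$ and

$$A=\{(u_1,u_2,s):u_1^2\le u_2\le u_1,\ 0\le s\le1\}.$$

On $A$, put $h=u_1^2/u_2$ if $u_2>0$ and $h=0$ if $u_2=0$. Outside $A$, put $h=1$. Then $h$ is lower semicontinuous on $X$ and convex on $A$. Let $x=(0,0,1)$ and $v_n=(1/n,1/n^2,0)$, so that $v_n\to0$ and $h(v_n)=1$.

(i) Let $L=\mathbb R^4_+$ and $f=(-u_1,\,u_2,\,h+s,\,h-s)$. If $f(u',s')\le f(u,s)$ for two points of $A$, then $u_1'\ge u_1$, $u_2'\le u_2$ and $h(u',s')\le h(u,s)$. This forces $u'=u$, and then $s'=s$. So $M=A$, and the problem is LP well-posed in the set sense. It is not LP well-posed in the scalar sense, because

$$f(v_n)\to(0,0,1,1)\ge(0,0,1,-1)=f(x)\ne f(0).$$

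(ii) Let $L=\mathbb R^3_+$ and $f=(-u_1,\,u_2,\,h+s)$. Now $M=A\cap\{s=0\}$, and $(x,v_n)$ is a minimizing pair with $d(x,M)>0$. Both notions fail, although $A$ and $M$ are compact.

If the feasible set is replaced by $A\cap\{s=0\}$, every feasible point is minimal. The problem is then LP well-posed in the set sense, and by Theorem 5.3 also in the scalar sense. Here the minimal values are pairwise incomparable, and $f(v_n)\to(0,0,1)\notin f(0)-L$. So neither [8, Theorem 3.1] nor Corollary 3.1(ii) applies.
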